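\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pc}{\mathrm{P}_{\mathrm c}}
\newcommand{\Rc}{R_{\mathrm{cr}}}
\newcommand{\Gs}{G_{\mathrm{Sh}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\st}[2]{\stackrel{\mathrm{(#1)}}{#2}}

\title{Exact Order of the Correct Decoding Probability Above Capacity\\
for Positive Gel'fand--Pinsker Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite-alphabet memoryless channels whose i.i.d.\ state sequence is known noncausally to the sender. Oohama showed that at a rate $R$ above the capacity the probability of correct decoding is at most $4e^{-nF(R)}$. For channels whose transition probabilities are all positive, we determine the optimal probability up to constant factors at every fixed rate above the capacity. Its order is $n^{-\nu}e^{-nG(R)}$, where $G>F$ is a single-letter function. Below a critical rate, $\nu=(1-G'(R))/2$ if Shannon strategies attain the exponent $G(R)$, and $\nu=1/2$ if they do not. From the critical rate on, $\nu=0$. The optimizers are not assumed to be unique or nondegenerate. For channels with zero entries we obtain the same exponent and show that the order of the prefactor lies between $n^{-1/2}$ and $1$.
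\end{abstract}

\section{Introduction}

This paper concerns transmission at rates above the capacity when the channel state is known in advance to the encoder. The capacity of this channel (the GPC) was found by Gel'fand and Pinsker \cite{GP}, and its strong converse by Tyagi and Narayan \cite{TN}. Oohama \cite{Oh} proved that the probability of correct decoding is at most $4e^{-nF(R)}$, with an explicit $F(R)$ that is positive above the capacity. This is the best published bound for the GPC that we know of.

More is known for channels without state. Arimoto \cite{Ar} and Dueck and K\"orner \cite{DK} determined the exponent; its critical rate is studied in \cite{JT}. For constant composition codes, Cheng and Nakibo\u{g}lu \cite{CN} improved the upper bound by a factor of order $n^{-(1-\rho)/2}$, where $\rho$ is the slope of the exponent. For source coding with side information, exact exponents were obtained by Takeuchi and Watanabe \cite{TaW} and Watanabe \cite{Wa}, using the change of measure argument of \cite{TyW}.

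We determine both the exponent and the power of $n$ in front of it, for every finite GPC with positive transition probabilities and every fixed rate above the capacity. The exponent, which we obtain for all finite GPCs, comes from an adaptation of the methods just cited. The main contribution is the power of $n$. Below the critical rate the prefactor has order $n^{-(1-\rho)/2}$ exactly when Shannon strategies \cite{Sh}, which look only at the current state, attain the optimal exponent. Otherwise it has order $n^{-1/2}$.

The converse is the difficult part. Each input letter may depend on all the states, so the output distribution of a message need not be a product and the Berry--Esseen argument of \cite{CN} does not apply. We show instead that the encoder uses locally optimal strategies, and that these can be recovered from the state sequence alone, with a number of errors proportional to its total optimality gap. This yields two anticoncentration estimates. One, on the output space, gains $n^{-(1-\rho)/2}$. The other, on the state space, gains $n^{-\rho/2}$.

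Several ideas are borrowed. The passage between entropic and functional inequalities is used for converses in \cite{LHV}. Measuring posterior distributions by a single-letter optimality gap, and comparing two orders of conditioning, appear in the second-order source coding converses of Zhou \cite{Zh} and Cao \cite{Cao}. We use a forward--backward martingale decomposition of the kind introduced by Lyons and Zheng \cite{LZ}. The output estimate resembles the weak-type bound in Talagrand's convolution conjecture \cite{EL,LGF}, although those results are not used. The lower bounds use the matching method of Li and Anantharam \cite{LA}, as in \cite{Wa}, and a tail estimate as in \cite[Lemma 47]{PPV}.

\section{Coding Problem for Channels with Noncausal State}

Let $\mathcal S,\mathcal X,\mathcal Y$ be finite. The states are i.i.d.\ with distribution $p_S$, and the channel $W(y|x,s)$ is memoryless. After discarding unused letters, $p_S$ is positive and every output letter can occur. We call $W$ \emph{positive} if all its entries are positive. Logarithms are natural, and $[z]^+=\max\{z,0\}$.

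The message $K$ is uniform on $\{1,\dots,M\}$ and independent of $S^n$. A possibly stochastic encoder produces $X^n$ from $(K,S^n)$. The decoder is a partition $\{\cD(k)\}_{k=1}^M$ of $\mathcal Y^n$. Set
\[
\Pc^{(n)}:=\Pr\{Y^n\in\cD(K)\},
\]
and let $\Pc^*(n,R)$ be the supremum of $\Pc^{(n)}$ over all codes with $M\ge e^{nR}$.

To describe earlier results, let $\mathcal Q$ be the set of distributions $q=q_{USXY}$, with $U$ taking finitely many values, under which $W(Y|X,S)>0$ almost surely. Define
\begin{align*}
\iota_q&:=\log\frac{q(U|Y)}{q(U|S)}, & J(q)&:=\E_q[\iota_q]=I_q(U;Y)-I_q(U;S),\\
\ell_q&:=\log\frac{q(S)\,q(Y|U,S,X)}{p_S(S)W(Y|X,S)}, & L(q)&:=\E_q[\ell_q]\ge0 .
\end{align*}

\begin{theorem}[Gel'fand and Pinsker \cite{GP}; Tyagi and Narayan \cite{TN}]
The capacity is $C=\max\{J(q):q\in\mathcal Q,\ L(q)=0\}$. If $R>C$, then $\Pc^*(n,R)\to0$.
\end{theorem}

\begin{theorem}[Oohama \cite{Oh}]\label{th:oh}
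We have $\Pc^*(n,R)\le4e^{-nF(R)}$, where
\[
F(R):=\sup_{\alpha,\beta\ge0}
\frac{\alpha\beta R-\max_q\log\E_q\exp\{\beta(\alpha\iota_q-\ell_q)\}}{1+\beta(1+3\alpha)}
\]
and the maximum is over joint distributions with $|\cU|\le|\mathcal S|+|\mathcal Y|-1$. Moreover $F(R)>0$ for $R>C$.
\end{theorem}

A \emph{strategy} is a map $u:\mathcal S\to\mathcal X$. Codes whose letters are strategies see the ordinary memoryless channel $W_{\mathrm{Sh}}(y|u):=\sum_sp_S(s)W(y|u(s),s)$. Its capacity $C_{\mathrm{Sh}}$ is the capacity with causal state information \cite{Sh}. By \cite{DK}, the exponent of its optimal correct decoding probability is
\[
\Gs(R):=\min_{q_{UY}}\bigl\{D(q_{Y|U}\|W_{\mathrm{Sh}}|q_U)+[R-I_q(U;Y)]^+\bigr\}.
\]

\section{Main Results}

We begin with the quantities that appear in the results. Set
\[
\Omega(\rho):=\max_{q\in\mathcal Q}\{\rho J(q)-L(q)\},\qquad
G(R):=\max_{0\le\rho\le1}\{\rho R-\Omega(\rho)\},\qquad
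\Rc:=\Omega'(1-).
\]
By the support lemma \cite{CK}, applied to $q_S$, $q_Y$ and one further functional, $|\cU|\le|\mathcal S|+|\mathcal Y|-1$ suffices in the first formula. So the maximum is attained, and we call a maximizer \emph{$\rho$-optimal}. The function $\Omega$ is convex and Lipschitz on $[0,\infty)$.

From now on, in each state $s$ we allow only one input letter for each distinct row $W(\cdot|x,s)$. This restriction applies to encoders, strategies and distributions. It does not change $\Pc^*$ or $\Gs$, which are operational quantities. It does not change $\Omega$ either, because merging such letters preserves $q_{USY}$ and, by the log-sum inequality, does not increase $L$.

\begin{property}\label{pr}\leavevmode
\begin{itemize}
\item[a)] $\Omega(0)=0$ and $\Omega'(0+)=C$. For $R>C$ we have $G(R)>F(R)$.
\item[b)] If $0<\rho\le1$ and $q$ is $\rho$-optimal, then $\ell_q=\rho\iota_q-\Omega(\rho)$ almost surely under $q$.
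\item[c)] If $C<R<\Rc$, every $\rho$ attaining $G(R)$ lies in $(0,1)$, and some $\rho$-optimal $q$ has $J(q)=R$. If $R\ge\Rc$, then $\rho=1$ attains $G(R)$, and some $1$-optimal $q$ has $J(q)\le R$.
\item[d)] Let $W$ be positive. If $C>0$, then $\Rc>C$. For $C<R<\Rc$, the $\rho$ attaining $G(R)$ is unique and hence equals $G'(R)$.
\item[e)] Let $C<R<\Rc$ and let $\rho$ attain $G(R)$. Then $\Gs(R)\ge G(R)$. Equality holds if and only if there is a $\rho$-optimal $q$ under which $U$ is a strategy, $X=U(S)$, $I_q(U;S)=0$ and $I_q(U;Y)=R$.
\end{itemize}
\end{property}

Property \ref{pr} is proved in Appendix \ref{ap:pr}. Below, $\lesssim$, $\gtrsim$ and $\asymp$ denote relations that hold up to positive constant factors depending only on $(p_S,W,R)$. The first theorem holds for all finite channels.

\begin{theorem}\label{th:gen}
For every $(p_S,W)$ and every $R>C$,
\[
n^{-1/2}e^{-nG(R)}\lesssim\Pc^*(n,R)\le e^{-nG(R)} .
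\]
If also $R\ge\Rc$, then $\Pc^*(n,R)\asymp e^{-nG(R)}$.
\end{theorem}

Our main theorem closes the remaining gap for positive channels.

\begin{theorem}\label{th:main}
Let $W$ be positive and $R>C$. Then $\Pc^*(n,R)\asymp n^{-\nu}e^{-nG(R)}$, where
\[
\nu=\begin{cases}
1/2,& R<\Rc\text{ and }\Gs(R)>G(R),\\
(1-G'(R))/2,& R<\Rc\text{ and }\Gs(R)=G(R),\\
0,& R\ge\Rc .
\end{cases}
\]
\end{theorem}

By Property \ref{pr} a), both theorems improve Theorem \ref{th:oh} by an exponential factor at every $R>C$. If $C_{\mathrm{Sh}}<C$, then $\Gs(C)>0=G(C)$. Continuity and Property \ref{pr} d) then give the following.

\begin{corollary}\label{co}
If $W$ is positive and $C_{\mathrm{Sh}}<C$, there is $R_0>C$ such that $\Pc^*(n,R)\asymp n^{-1/2}e^{-nG(R)}$ for each $R\in(C,R_0)$.
\end{corollary}

An example is a binary memory whose cells are stuck at $0$ or at $1$ with probability $p/2$ each, $0<p<1$, and are read through a binary symmetric channel with small positive crossover probability. As the crossover probability tends to zero, $C\to(1-p)\log2$. The capacity $C_{\mathrm{Sh}}$ tends to the smaller value $\log 2-h_2(p/2)$, where $h_2$ is the binary entropy. The second case of Theorem \ref{th:main} includes positive channels without state, for which $G=\Gs$ by Theorem \ref{th:gen} and \cite{DK}.

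\section{Proofs of the Main Results}

Fix $\rho\in(0,1)$ and put $r:=1/\rho$, $r':=1/(1-\rho)$. Let $a$ and $b$ be the state and output marginals of a $\rho$-optimal distribution. They are positive, as shown in Appendix \ref{ap:gap}. Define
\[
\omega(s,x,y):=e^{-\Omega(\rho)}\frac{p_S(s)W(y|x,s)}{a(s)b(y)} .
\]
On sequences, $a$, $b$ and $\omega$ denote the corresponding products. Norms on $\mathcal S^m$ and $\mathcal Y^m$ are taken with respect to $a$ and $b$. For $g\ge0$ on $\mathcal Y^m$, set
\[
(\omega g)(s^m,x^m):=\sum_{y^m}b(y^m)\omega(s^m,x^m,y^m)g(y^m),\qquad
Tg(s^m):=\max_{x^m}(\omega g)(s^m,x^m).
\]
For a distribution $\pi$ of $(S^m,X^m,Y^m)$ with $\omega>0$ almost surely, define its \emph{gap} by
\[
\Delta(\pi):=\E_\pi\log\frac{\pi(Y^m|S^m,X^m)}{b(Y^m)\,\omega(S^m,X^m,Y^m)}
+\rho D(\pi_{S^m}\|a)-\rho D(\pi_{Y^m}\|b).
\]
We often use the variational inequality $\E_P\log\psi-D(P\|Q)\le\log\E_Q\psi$.

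\begin{lemma}\label{lm:gap}
For $m=1$ we have $\Delta\ge0$. A distribution $q\in\mathcal Q$ is $\rho$-optimal if and only if $q_S=a$, $q_Y=b$, and $\Delta(q_{SXY|U=u})=0$ whenever $q(u)>0$.
\end{lemma}

The proof is in Appendix \ref{ap:gap}. Write $V_t:=(Y^{t-1},S_{t+1}^m)$.

\begin{lemma}\label{lm:ten}
We have $\Delta(\pi)\ge\sum_t\E\,\Delta(\pi_{S_tX_tY_t|V_t})\ge0$. Moreover $\|Tg\|_r\le\|g\|_r$ for all $g\ge0$.
\end{lemma}

\begin{proof}
We have $H(Y^m|S^m,X^m)\le\sum_tH(Y_t|S_t,X_t,V_t)$. Telescoping the divergence of $(Y^t,S_{t+1}^m)$ from $b^t\times a^{m-t}$ gives Csisz\'ar's identity in the form
\[
D(\pi_{S^m}\|a)-D(\pi_{Y^m}\|b)=\sum_t\E\bigl[D(\pi_{S_t|V_t}\|a)-D(\pi_{Y_t|V_t}\|b)\bigr].
\]
These two facts and Lemma \ref{lm:gap} prove the first claim. For the second, assume $Tg\not\equiv0$. Let $\pi_{S^m}$ be proportional to $a(Tg)^r$, let $X^m$ attain $Tg(S^m)$, and let $\pi_{Y^m|S^m}=b\,\omega\,g/Tg$. Then
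\[
0\le\Delta(\pi)=\rho\bigl[\E_\pi\log g^r-D(\pi_{Y^m}\|b)\bigr]-\log\|Tg\|_r\le\log\|g\|_r-\log\|Tg\|_r.\qedhere
\]
\end{proof}

For a given decoder, a best encoder sends an $x^n$ attaining $T\one_{\cD(k)}(s^n)$. In the upper bounds we assume such a deterministic encoder. Then
\begin{equation}\label{eq:pc}
\Pc^{(n)}=\frac{e^{n\Omega(\rho)}}{M}\sum_k\E_a[T\one_{\cD(k)}]
\st{a}{\le}\frac{e^{n\Omega(\rho)}}{M}\sum_kb(\cD(k))^\rho
\st{b}{\le}e^{n\Omega(\rho)}M^{-\rho}.
\end{equation}
Step (a) uses Lemma \ref{lm:ten}, and step (b) uses concavity. We will sharpen step (a). For this we need the single-letter distributions of zero gap. Write $\omega_u(s,y):=\omega(s,u(s),y)$.

\begin{lemma}\label{lm:zero}
a) Let $m=1$, $\Delta(P)=0$ and $g:=(P_Y/b)^\rho$. Then $P_S=a(Tg)^r$, and almost surely $(\omega g)(S,X)=Tg(S)$ and $P(Y|S,X)=b(Y)\omega(S,X,Y)g(Y)/Tg(S)$.

b) Let $W$ be positive. Then $\Delta(P)=0$ implies $P_{SY}>0$. There is a nonempty set $\cU_0$ of strategies such that, for all $P$,
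\begin{equation}\label{eq:stab}
\min_{u\in\cU_0}P\{X\ne u(S)\}\le c\,\Delta(P),
\end{equation}
where $c$ depends only on $(p_S,W,\rho)$. For each $u\in\cU_0$ there is a positive distribution $P_u$ on $\mathcal S\times\mathcal Y$ which, with $X=u(S)$, has zero gap and satisfies
\begin{align}
a(s)^\rho b(y)^{1-\rho}\omega_u(s,y)&=P_u(y|s)^{1-\rho}P_u(s|y)^\rho,\label{eq:I1}\\
\sum_{y'}b(y')\Bigl[\sum_sP_u(s|y)\frac{\omega_u(s,y')}{\omega_u(s,y)}\Bigr]^{r'}&=\frac{b(y)}{P_u(y)},\label{eq:I2}\\
\sum_{s'}a(s')\Bigl[\sum_yP_u(y|s)\frac{\omega_u(s',y)}{\omega_u(s,y)}\Bigr]^{r}&=\frac{a(s)}{P_u(s)}.\label{eq:I3}
\end{align}
\end{lemma}

The proof is in Appendix \ref{ap:zero}. From here through Proposition \ref{pp:flat}, we assume that $W$ is positive, $C<R<\Rc$ and $\rho=G'(R)$.

Consider a distribution $\pi$ under which $X^m$ is a function of $S^m$, and put $d:=\Delta(\pi)$. Bayes' rule gives
\begin{equation}\label{eq:sym}
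d=\E\log\frac{\pi(Y^m|S^m)^{1-\rho}\,\pi(S^m|Y^m)^\rho}{a(S^m)^\rho\, b(Y^m)^{1-\rho}\,\omega(S^m,X^m,Y^m)} .
\end{equation}
Let $U_t=U_t(V_t)\in\cU_0$ minimize $\Pr\{X_t\ne u(S_t)|V_t\}$. Set $\alpha_t:=\Pr\{X_t\ne U_t(S_t)\}$ and
\[
\beta_t:=\E\log\frac{\pi(Y_t|S^m,Y^{t-1})}{P_{U_t}(Y_t|S_t)},\qquad
\gamma_t:=\E\log\frac{\pi(S_t|Y^m,S_{t+1}^m)}{P_{U_t}(S_t|Y_t)} .
\]
Both are conditional divergences, so they are nonnegative.

\begin{lemma}\label{lm:loc}
a) $\sum_t(\alpha_t+\beta_t+\gamma_t)\lesssim d$.

b) For a function $\phi(u,s,y)$, put $\bar\phi(u):=\E_{P_u}\phi(u,S,Y)$. Then
\[
\E\Bigl|\sum_t\bigl(\phi(U_t,S_t,Y_t)-\bar\phi(U_t)\bigr)\Bigr|\lesssim\|\phi\|_\infty\sqrt m\,(1+d).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lm:ten} and \eqref{eq:stab} give $\sum_t\alpha_t\lesssim d$. By \eqref{eq:sym} and \eqref{eq:I1},
\[
d=(1-\rho)\sum_t\beta_t+\rho\sum_t\gamma_t+\sum_t\E\log\frac{\omega(S_t,U_t(S_t),Y_t)}{\omega(S_t,X_t,Y_t)} .
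\]
The last sum is $O(\sum_t\alpha_t)$. This proves a).

For b), consider in $L^2(P_u)$ the subspaces $\{\psi:\E[\psi|S]=0\}$ and $\{\psi:\E[\psi|Y]=0\}$. A function orthogonal to both depends only on $s$ and also only on $y$. Since $P_u>0$, it is constant. Hence $\phi-\bar\phi=\phi_1+\phi_2$, where for each $u$ the two terms lie in these subspaces and are $O(\|\phi\|_\infty)$.

The sequence $\phi_1(U_t,S_t,Y_t)$ is adapted to $(S^m,Y^t)$. By Pinsker's inequality, its conditional mean given $(S^m,Y^{t-1})$ has $L^1$ norm $O(\|\phi\|_\infty\sqrt{\beta_t})$. After subtracting these means we have bounded martingale differences, whose sum has $L^2$ norm $O(\|\phi\|_\infty\sqrt m)$. By a), $\sum_t\sqrt{\beta_t}\lesssim\sqrt{md}$. The term $\phi_2$ is treated in the same way in reverse time, with $(Y^m,S_t^m)$ and $\gamma_t$.
\end{proof}

The strategy $U_t$ is defined through past outputs, which the encoder does not see. The next lemma removes this dependence. It is the key to the estimate on the state space.

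\begin{lemma}\label{lm:dec}
There are $\hat U_t\in\cU_0$, functions of $S^m$ alone, with $\sum_t\Pr\{\hat U_t\ne U_t\}\lesssim d$.
\end{lemma}

\begin{proof}
We use two elementary facts. First, let two strategies $u,u'$ and a distribution $Q\ge\delta>0$ on $\mathcal S$ be functions of a random variable $B$. Then
\begin{equation}\label{eq:F1}
\Pr\{u\ne u'\}\le\frac2\delta\Pr\{u(S_t)\ne u'(S_t)\}+\frac2{\delta^2}\E D(\pi_{S_t|B}\|Q).
\end{equation}
Indeed, given $B$, either all entries of $\pi_{S_t|B}$ are at least $\delta/2$, or the divergence is at least $\delta^2/2$. Second, for $u\in\cU_0$ and any distribution $P$ on $\mathcal S\times\mathcal Y$,
\begin{equation}\label{eq:F2}
\E_P\log\frac{P(S)}{P_u(S)}\lesssim\E_P\log\frac{P(Y|S)}{P_u(Y|S)}+\E_P\log\frac{P(S|Y)}{P_u(S|Y)} .
\end{equation}
To see this, call the terms on the right $D_1,D_2$. Let $z_S,z_Y$ be the $\ell^1$ distances between the corresponding marginals of $P$ and $P_u$. Pinsker's inequality and the positivity of $P_u$ give $z_Y\le\sqrt{2D_1}+z_S$ and $z_S\le\sqrt{2D_2}+(1-\delta)z_Y$ for a constant $\delta>0$. So $z_S^2\lesssim D_1+D_2$, and the left side of \eqref{eq:F2} is $O(z_S^2)$.

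We now add independent randomness. Let $\tilde X_t$ equal $X_t$ with probability $1/2$ and be uniform on $\mathcal X$ otherwise, independently over $t$. Call this channel $\Gamma$. Let $\mathcal E$ contain each index independently with probability $\eta\in(0,1/2]$. Put $Z_t:=*$ for $t\in\mathcal E$ and $Z_t:=(S_t,\tilde X_t)$ otherwise. Let $Z_{\setminus t}:=(Z_j)_{j\ne t}$. Until $\eta$ is chosen, implied constants do not depend on it.

\emph{Step 1.} We show that
\begin{equation}\label{eq:sig}
\sigma_t:=\E\log\frac{\pi(S_t|V_t,Z_{\setminus t})}{P_{U_t}(S_t)}
\qquad\text{satisfies}\qquad\sum_t\sigma_t\lesssim\frac d\eta .
\end{equation}
Apply \eqref{eq:F2} given $(V_t,Z_{\setminus t})$ and enlarge the conditioning in both terms. Since $Z^m$ and $Y^m$ are independent given $S^m$, we get $\sigma_t\lesssim\beta_t+\tilde\gamma_t$, where
\[
\tilde\gamma_t:=-\E\log P_{U_t}(S_t|Y_t)-H(S_t|Y^m,S_{t+1}^m,Z_{\setminus t}).
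\]
The event $t\in\mathcal E$ is independent of $(S^m,Y^m,Z_{\setminus t})$. The chain rule therefore gives
\[
\eta\sum_t\tilde\gamma_t=-\E\sum_{t\in\mathcal E}\log P_{U_t}(S_t|Y_t)-H(S^m|Y^m,Z^m).
\]
Given $\mathcal E=A$, the right side becomes
\begin{equation}\label{eq:split}
\Bigl[-\sum_{t\in A}\E\log P_{U_t}(S_t|Y_t)-H(S_A|Y^m,S_{A^c})\Bigr]+I(S_A;\tilde X_{A^c}|Y^m,S_{A^c}).
\end{equation}
Reorder the coordinates by listing $A$ and then $A^c$, each in increasing order. This does not change $d$. Let $U_t',\alpha_t',\gamma_t'$ be the quantities of Lemma \ref{lm:loc} for the new order.

For $t\in A$, the conditioning in $\gamma_t'$ is $B=(Y^m,S_{t+1}^m,S_{A^c})$, which determines both $U_t$ and $U_t'$. By \eqref{eq:F1}, $\Pr\{U_t\ne U_t'\}\lesssim\alpha_t+\alpha_t'+\gamma_t'$. With $U_t'$ in place of $U_t$, the bracket in \eqref{eq:split} equals $\sum_{t\in A}\gamma_t'$. Hence the bracket is $O(d)$.

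For $t\in A^c$, the letter $U_t'(S_t)$ is a function of $(Y^m,S_{A^c})$. So the mutual information in \eqref{eq:split} is at most
\[
\sum_{t\in A^c}\E D\bigl(\Gamma(\cdot|X_t)\,\|\,\Gamma(\cdot|U_t'(S_t))\bigr)\lesssim\sum_t\alpha_t'\lesssim d .
\]
This proves \eqref{eq:sig}.

\emph{Step 2.} Put $B_t:=(Z^{t-1},S_{t+1}^m)$ and $i_t:=I(X_t;\tilde X_t|S_t,B_t)$. Telescoping gives
\[
H(Z^m|S^m)-H(S^m|Z^m)=H(Z^m)-H(S^m)=\sum_t\bigl[H(Z_t|S_t,B_t)-H(S_t|Z_t,B_t)\bigr].
\]
Expanding the left side by the chain rule, we find
$\sum_tI(Z_t;S^{t-1}|S_t,B_t)=\sum_tI(S_t;Z_{t+1}^m|Z_t,B_t)$.
Since $X_t$ is a function of $S^m$, this reads
\begin{equation}\label{eq:bal}
(1-\eta)\sum_ti_t=\eta\sum_tI(S_t;Z_{t+1}^m|B_t).
\end{equation}

\emph{Step 3.} By Pinsker's inequality, the mutual information across $\Gamma$ with input distribution $P$ is at least
\[
\tfrac12\sum_xP(x)(1-P(x))^2\ge\tfrac18\bigl(1-\max_xP(x)\bigr).
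\]
Let $\tilde U_t(s)$ be a most likely value of $X_t$ given $B_t$ and $S_t=s$. Then $\Pr\{X_t\ne\tilde U_t(S_t)\}\le8i_t$. Both $\tilde U_t$ and $U_t$ are functions of $(V_t,Z_{\setminus t})$, so \eqref{eq:F1} yields
\begin{equation}\label{eq:e}
\varepsilon_t:=\Pr\{\tilde U_t\ne U_t\}\lesssim i_t+\alpha_t+\sigma_t .
\end{equation}
Replace $\tilde U_t$ by a fixed element of $\cU_0$ whenever it lies outside $\cU_0$. This preserves \eqref{eq:e}. Since $\tilde U_t$ is a function of $B_t$,
\[
I(S_t;Z_{t+1}^m|B_t)\le-\E\log P_{\tilde U_t}(S_t)-H(S_t|V_t,Z_{\setminus t})\le\sigma_t+O(\varepsilon_t).
\]
Combining this with \eqref{eq:sig}, \eqref{eq:bal} and \eqref{eq:e} gives
$\sum_t\varepsilon_t\lesssim\eta\sum_t\varepsilon_t+d/\eta$.
A small enough constant $\eta$ gives $\sum_t\varepsilon_t\lesssim d$. Finally, $\tilde U_t$ depends only on $S^m$ and the added randomness. Fixing the best value of that randomness defines $\hat U_t$.
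\end{proof}

We turn to the anticoncentration estimates. For a function $\Phi$ on $\mathcal Y^m$ or $\mathcal S^m$, let $\mathsf E_t$ average the $t$-th coordinate with respect to $b$ or $a$. Let $\Var_t$ and $\Cov_t$ be the associated variance and covariance. Put $\cL_A\Phi:=\sum_{t\in A}(\mathsf E_t\Phi-\Phi)$, and write $\cL$ when $A$ contains all indices. Under the product measure, $\cL_A\Phi$ has mean zero, and
\begin{equation}\label{eq:dir}
\sum_t\E\Cov_t(\chi,\Phi)=-\E[\chi\,\cL\Phi]\le\E|\cL\Phi|\qquad\text{for }0\le\chi\le1 .
\end{equation}

\begin{proposition}\label{pp:out}
If $\cD\subseteq\mathcal Y^m$ and $b(\cD)\le e^{-mR/4}$, then $\|T\one_{\cD}\|_r\lesssim m^{-(1-\rho)/2}b(\cD)^\rho$.
\end{proposition}

\begin{proof}
By Lemma \ref{lm:ten} we may take $m$ large and $\cD$ nonempty. Let $x^m(\cdot)$ attain $T\one_{\cD}$. By duality there is $v\ge0$ on $\mathcal S^m$ with $\|v\|_{r'}=1$ such that $\|T\one_{\cD}\|_r=\E_b[h\one_{\cD}]$, where
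\[
h(y^m):=\sum_{s^m}a(s^m)v(s^m)\omega(s^m,x^m(s^m),y^m)>0 .
\]
Put $\Phi:=h^{r'}$ and $N:=\E_b\Phi$. Define $\pi$ by $\pi_{Y^m}=b\Phi/N$, $\pi_{S^m|Y^m}=av\omega/h$ and $X^m=x^m(S^m)$. By \eqref{eq:sym},
\[
0\le d=(1-\rho)\bigl[\E_\pi\log v^{r'}-D(\pi_{S^m}\|a)-\log N\bigr]\le(1-\rho)\log(1/N).
\]
In particular $N\le1$ and $N(1+d)\le1$.

Changing $Y_t$ to $y'$ multiplies $h(Y^m)$ by $\E_\pi[\xi_t(y')|Y^m]$, where
\[
\xi_t(y'):=\E_\pi\Bigl[\frac{\omega(S_t,X_t,y')}{\omega(S_t,X_t,Y_t)}\Bigm|Y^m,S_{t+1}^m\Bigr].
\]
In this bounded expression, replace $X_t$ by $U_t(S_t)$ and the conditional distribution of $S_t$ by $P_{U_t}(\cdot|Y_t)$. The $L^1$ error is $O(\alpha_t+\sqrt{\gamma_t})$. Hence
\[
\frac{\mathsf E_t\Phi}{\Phi}(Y^m)
\st{a}{\le}\E_\pi\Bigl[\sum_{y'}b(y')\xi_t(y')^{r'}\Bigm|Y^m\Bigr]
\st{b}{=}\E_\pi\Bigl[\frac{b(Y_t)}{P_{U_t}(Y_t)}+\zeta_t\Bigm|Y^m\Bigr]
\]
with $\E_\pi|\zeta_t|\lesssim\alpha_t+\sqrt{\gamma_t}$. Step (a) is Jensen's inequality, and step (b) uses \eqref{eq:I2}. The function $b(y)/P_u(y)$ has mean $1$ under $P_u$. So Lemma \ref{lm:loc} gives $\E_\pi[\cL\Phi/\Phi]^+\lesssim\sqrt m(1+d)$. Since $\E_b\cL\Phi=0$,
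\begin{equation}\label{eq:Lout}
\E_b|\cL\Phi|=2N\,\E_\pi[\cL\Phi/\Phi]^+\lesssim\sqrt m .
\end{equation}

We use the logarithmic Sobolev inequality for products of a positive distribution on a finite set \cite{DS}. It states that $\E_b[\chi^2\log(\chi^2/\E_b\chi^2)]\le c_b\sum_t\E_b\Var_t\chi$, with $c_b$ independent of $m$. For $\tau>1$ take $\chi:=\min\{[\Phi/\tau-1]^+,1\}$. Then
\[
\sqrt m\st{a}{\gtrsim}\tau\sum_t\E_b\Var_t\chi
\st{b}{\gtrsim}\tau\,\E_b[\chi^2]\log\tau\ge\tau\log\tau\cdot b\{\Phi\ge2\tau\}.
\]
Step (a) uses \eqref{eq:dir}, \eqref{eq:Lout} and $\Cov_t(\chi,\Phi)\ge\tau\Var_t\chi$. Step (b) uses the logarithmic Sobolev inequality, Jensen's inequality and $b\{\chi>0\}\le1/\tau$.

Put $\theta:=m^{-1/2}/b(\cD)$. Since $\log(\theta/2)\ge mR/8$ for large $m$, we have $b\{\Phi\ge\tau\}\lesssim m^{-1/2}/\tau$ for all $\tau\ge\theta$. As $h=\Phi^{1-\rho}$,
\[
\E_b[h\one_{\cD}]\le\theta^{1-\rho}b(\cD)+\int_\theta^\infty\tau^{-\rho}\,b\{\Phi\ge\tau\}\,d\tau
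\lesssim m^{-(1-\rho)/2}b(\cD)^\rho .\qedhere
\]
\end{proof}

Next we work on the state space. For nonempty $\cD\subseteq\mathcal Y^n$ and $\kappa>0$, put
\[
f:=T\one_{\cD}>0,\qquad\Phi:=f^r,\qquad\lambda_t:=\frac{\mathsf E_t\Phi}{\Phi}-1,\qquad
\mathcal A_\kappa(\cD):=\Bigl\{s^n:\sum_t\lambda_t(s^n)^2\ge\kappa n\Bigr\}.
\]
Call $\pi$ \emph{matched to $\cD$} if $X^n$ is a function of $S^n$ attaining $f(S^n)$ and $\pi_{Y^n|S^n}=b\,\omega\,\one_{\cD}/f$. The state marginal is arbitrary. For an index set $A$, apply Lemmas \ref{lm:loc} and \ref{lm:dec} to the conditional distributions of $(S_A,X_A,Y_A)$ given $S_{A^c}$. This defines $U_t$ and $\hat U_t$ for $t\in A$. After averaging over $S_{A^c}$, the bounds of both lemmas hold with
\[
d_A:=\E\,\Delta(\pi_{S_AX_AY_A|S_{A^c}})
\]
in place of $d$.

\begin{lemma}\label{lm:state}
If $\pi$ is matched to $\cD$, then
\[
\sum_{t\in A}\E_\pi\Bigl[\frac{a(S_t)}{P_{U_t}(S_t)}-1-\lambda_t(S^n)\Bigr]^+\lesssim\sqrt n\,(1+d_A).
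\]
\end{lemma}

\begin{proof}
If $S_t$ is changed to $s'$, the encoder may change $X_t$ to $\hat U_t(s')$ and keep its other letters. This choice is allowed because $\hat U_t$ does not depend on $Y^n$. Therefore
\[
1+\lambda_t(S^n)\ge\sum_{s'}a(s')\Bigl(\E_\pi\Bigl[\frac{\omega(s',\hat U_t(s'),Y_t)}{\omega(S_t,X_t,Y_t)}\Bigm|S^n\Bigr]\Bigr)^r .
\]
Let $\varepsilon_t:=\Pr\{\hat U_t\ne U_t\}$. We have $\Pr\{X_t\ne\hat U_t(S_t)\}\le\alpha_t+\varepsilon_t$. By convexity and Pinsker's inequality, the expected $\ell^1$ distance between $\pi_{Y_t|S^n}$ and $P_{\hat U_t}(\cdot|S_t)$ is at most $\sqrt{2\beta_t}+2\varepsilon_t$. By \eqref{eq:I3}, the right side above equals $a(S_t)/P_{U_t}(S_t)$ up to an $L^1$ error $O(\alpha_t+\varepsilon_t+\sqrt{\beta_t})$. Now sum over $t$ and use Lemmas \ref{lm:loc} a) and \ref{lm:dec}.
\end{proof}

\begin{proposition}\label{pp:state}
For large $n$ and $0<b(\cD)\le e^{-nR/2}$,
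\[
\E_a[f\one_{\mathcal A_\kappa(\cD)}]\lesssim\kappa^{-\rho}n^{-1/2}b(\cD)^\rho .
\]
\end{proposition}

\begin{proof}
Choose $\delta\in(0,1/2]$ with $(\min_yb(y))^{-\delta}\le e^{R/4}$. Partition the indices into a bounded number of blocks of size at most $\delta n$, and fix a block $A$. Each section $\cD_{y_A}:=\{y_{A^c}:y^n\in\cD\}$ has $b$-measure at most $e^{-nR/4}$. Put $g(y_A,s_{A^c}):=T\one_{\cD_{y_A}}(s_{A^c})$. Proposition \ref{pp:out}, applied to each section, gives
\begin{equation}\label{eq:NA}
N_A:=\E_{b\times a}[g^r]\lesssim n^{-(r-1)/2}b(\cD).
\end{equation}
Let $N:=\E_a\Phi$, and let $\pi$ be matched to $\cD$ with $\pi_{S^n}=a\Phi/N$. Summing over $y_{A^c}$ gives
\[
\pi(y_A|s^n)\le b(y_A)\omega(s_A,x_A,y_A)\,g(y_A,s_{A^c})/f(s^n).
\]
Together with the chain rule for divergence, this yields
\[
0\le d_A\le\E_\pi\log\frac gf+\rho D(\pi_{S^n}\|a)-\rho D(\pi_{Y_AS_{A^c}}\|b\times a)\le\rho\log\frac{N_A}N .
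\]
Hence $N(1+d_A)\le N_A$, and
\[
\E_a|\cL_A\Phi|=2N\,\E_\pi\Bigl[-\sum_{t\in A}\lambda_t\Bigr]^+
\st{a}{\lesssim}\sqrt n\,N(1+d_A)\st{b}{\lesssim}n^{1-r/2}b(\cD).
\]
Step (a) uses Lemma \ref{lm:state} and Lemma \ref{lm:loc} b) with $\phi=a(s)/P_u(s)$. Step (b) uses \eqref{eq:NA}. Summing over the blocks gives the same bound for $\E_a|\cL\Phi|$.

Since $\omega$ is positive, changing one state letter changes $\Phi$ by at most a constant factor $\Lambda$. For $\tau>0$ take $\chi:=\min\{\Phi/(2\Lambda\tau),1\}$. Then $\Cov_t(\chi,\Phi)\ge0$ everywhere. At a point where $\tau\le\Phi<2\tau$,
\[
\Cov_t(\chi,\Phi)=\frac{\Var_t\Phi}{2\Lambda\tau}\gtrsim\frac{(\mathsf E_t\Phi-\Phi)^2}{\tau}\ge\tau\lambda_t^2 .
\]
Apply \eqref{eq:dir} and sum over the levels $\tau,2\tau,4\tau,\dots$. We obtain
\[
a\bigl(\{\Phi\ge\tau\}\cap\mathcal A_\kappa(\cD)\bigr)\lesssim\theta/\tau,\qquad\theta:=\kappa^{-1}n^{-r/2}b(\cD).
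\]
Therefore $\E_a[\Phi^\rho\one_{\mathcal A_\kappa(\cD)}]\lesssim\int_0^\infty\tau^{\rho-1}\min\{1,\theta/\tau\}\,d\tau\lesssim\theta^\rho$.
\end{proof}

The remaining state sequences matter only if Shannon strategies attain the exponent.

\begin{proposition}\label{pp:flat}
Suppose $\Gs(R)>G(R)$. There are $\kappa>0$ and $n_0$ with the following property. For $n\ge n_0$ and every code with $M\ge e^{nR}$ and a best encoder, the event
\[
\mathcal F:=\{Y^n\in\cD(K),\ S^n\notin\mathcal A_\kappa(\cD(K))\}
\]
has probability at most $n^{-1/2}e^{-nG(R)}$.
\end{proposition}

\begin{proof}
Otherwise the bound fails along a sequence of codes with $n\to\infty$ and $\kappa\to0$. Let $\pi$ be the distribution of $(K,S^n,X^n,Y^n)$ given $\mathcal F$. On $\mathcal F$ it equals $e^{n\Omega(\rho)}ab\,\omega/(M\Pr\mathcal F)$. Its conditional distribution $\pi_k$ given $K=k$ is matched to $\cD(k)$. Put
\[
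\bar d:=\E\,\Delta(\pi_k)\big|_{k=K},\qquad D_S:=\E D(\pi_{S^n|K}\|a),\qquad D_Y:=D(\pi_{Y^n}\|b).
\]
Under $\pi$ the message is a function of $Y^n$, so $\E D(\pi_{Y^n|K}\|b)=H(K)+D_Y$. Taking the expected logarithm of the formula for $\pi$ gives
\[
\log\frac{e^{-nG(R)}}{\Pr\mathcal F}
=\rho(\log M-nR)+(1-\rho)(\log M-H(K))+(1-\rho)D_S+\rho D_Y+\bar d .
\]
All five terms are nonnegative, so each is $O(\log n)$.

Define $U_t$ from $\pi_k$ when $K=k$, and average $\beta_t,\gamma_t$ over $K$. Along a subsequence, $\frac1n\sum_t\Pr\{U_t=u\}$ converges to some $w(u)$ for every $u\in\cU_0$. Let $q_{USY}:=w(u)P_u(s,y)$ and $X=U(S)$. By Lemma \ref{lm:loc} b), every $\phi$ satisfies
\begin{equation}\label{eq:lim}
\frac1n\sum_t\E_\pi\phi(U_t,S_t,Y_t)\to\E_q\phi(U,S,Y).
\end{equation}
Since $D_S$ and $D_Y$ are $o(n)$, the averaged one-letter marginals of $\pi$ tend to $a$ and $b$. Thus $q_S=a$ and $q_Y=b$, and $q$ is $\rho$-optimal by Lemma \ref{lm:gap}. Next,
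\begin{align*}
H(K)+D_Y-D_S&=\E_\pi\log\frac{\pi(Y^n|S^n,K)\,a(S^n)}{\pi(S^n|Y^n,K)\,b(Y^n)}\\
&=\sum_t(\beta_t-\gamma_t)+\sum_t\E_\pi\log\frac{P_{U_t}(Y_t)a(S_t)}{P_{U_t}(S_t)b(Y_t)} .
\end{align*}
Dividing by $n$ and using Lemma \ref{lm:loc} a) and \eqref{eq:lim}, we get $J(q)=R$.

Finally, $\frac1n\sum_t|\lambda_t|\le\sqrt\kappa$ on $\mathcal F$. Lemma \ref{lm:state}, with $A$ the set of all indices, and \eqref{eq:lim} give
\[
\sum_uw(u)\sum_s[a(s)-P_u(s)]^+=0 .
\]
So $I_q(U;S)=0$. Property \ref{pr} e) now gives $\Gs(R)=G(R)$, a contradiction.
\end{proof}

The lower bounds use two consequences of the Berry--Esseen theorem. A sum of $n$ independent, uniformly bounded variables whose variance is of order $n$ falls in any unit interval with probability $O(n^{-1/2})$. For bounded, nondegenerate i.i.d.\ summands there is $c_0$ such that, for large $n$, every interval of length $c_0$ within distance $\sqrt n$ of the mean has probability $\gtrsim n^{-1/2}$. Since $0<\Pc^*(n,R)\le1$, bounds up to constants need only be proved for large $n$.

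\begin{proof}[Proof of Theorem \ref{th:gen}]
The upper bound follows from \eqref{eq:pc}, which holds for all $\rho\in(0,1)$, and the continuity of $\Omega$.

For the lower bound, take $(\rho,q)$ from Property \ref{pr} c), extend $q$ as a product, and let $M:=\lceil e^{nR}\rceil$. Draw independent unit exponential variables $\Theta(u^n,k)$. Given $(k,s^n)$, the encoder picks the $u^n$ minimizing $\Theta(u^n,k)/q(u^n|s^n)$ and draws $X^n$ from $q(\cdot|u^n,s^n)$. The decoder minimizes $\Theta(u^n,k')/q(u^n|y^n)$ over all pairs $(u^n,k')$. Both act arbitrarily on sequences of $q$-probability zero.

Fix $k$ and $(u^n,s^n,y^n)$ of positive $q$-probability. The probability that $(u^n,k)$ wins both minimizations is
\[
\Bigl[\sum_{\tilde u^n,k'}\max\Bigl\{\one\{k'=k\}\frac{q(\tilde u^n|s^n)}{q(u^n|s^n)},\frac{q(\tilde u^n|y^n)}{q(u^n|y^n)}\Bigr\}\Bigr]^{-1}
\ge\Bigl[\frac1{q(u^n|s^n)}+\frac M{q(u^n|y^n)}\Bigr]^{-1}.
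\]
Let $\Sigma$ be the sum of $n$ independent copies of $\iota_q-R$. By Property \ref{pr} b) and $M\le2e^{nR}$, the average correct probability is at least
\[
e^{-nG(R)}\,\E_q\Bigl[\frac{e^{-\rho\Sigma}}{1+2e^{-\Sigma}}\Bigr].
\]
If $R<\Rc$, then $\E\Sigma=0$ and $\Pr\{|\Sigma|\le c_0\}\gtrsim n^{-1/2}$, trivially so if $\iota_q$ is constant. If $R\ge\Rc$, then $\rho=1$ and $\E\Sigma\le0$. The integrand is then at least $1/3$ on $\{\Sigma\le0\}$, and this event has probability at least $1/3$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Theorem \ref{th:gen} covers $R\ge\Rc$ and the lower bound in the first case. Let $C<R<\Rc$ and $\rho=G'(R)$.

\emph{Upper bounds.} At most $e^{nR/2}$ messages have $b(\cD(k))>e^{-nR/2}$. By Lemma \ref{lm:ten} and concavity, their contribution to \eqref{eq:pc} is at most
\[
e^{n\Omega(\rho)}M^{-1}e^{(1-\rho)nR/2}\le e^{-nG(R)}e^{-(1-\rho)nR/2}.
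\]
For the other messages, Proposition \ref{pp:out} improves step (a) of \eqref{eq:pc} by a factor $O(n^{-(1-\rho)/2})$. This proves the upper bound in the second case. In the first case, take $\kappa$ from Proposition \ref{pp:flat}. State sequences outside $\mathcal A_\kappa(\cD(k))$ contribute at most $n^{-1/2}e^{-nG(R)}$ in total. For those inside, Proposition \ref{pp:state} improves step (a) by a factor $O(n^{-1/2})$.

\emph{Lower bound in the second case.} Take $q$ from Property \ref{pr} e) and discard strategies of probability zero. Then $q_{USY}>0$ by Lemmas \ref{lm:gap} and \ref{lm:zero}, and $\iota_q=\log[q(U|Y)/q(U)]$. Write $\iota(u^n,y^n)$ for its additive extension. Draw $M=\lceil e^{nR}\rceil$ independent codewords of strategies from $q_U^n$, and decode by maximizing $\iota(u^n,y^n)$.

Since $I_q(U;Y)=R>0$ and $q_{UY}>0$, there is a letter $y_0$ such that $\iota_q$ is not constant given $Y=y_0$. Let $\mathcal T$ be the set of sequences containing $y_0$ at least $nb(y_0)/2$ times. Its complement has exponentially small $q$-probability. For $y^n\in\mathcal T$, an independent codeword $\bar U^n$ and any $\theta$, summing over unit intervals gives
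\[
\Pr\{\iota(\bar U^n,y^n)\ge\theta\}=\E_q[e^{-\iota}\one\{\iota\ge\theta\}\,|\,Y^n=y^n]\le c_1n^{-1/2}e^{-\theta}
\]
for a constant $c_1$. Choose $\theta:=\log(2c_1M/\sqrt n)$. With probability at least $1/2$, no wrong codeword reaches $\theta$. By Property \ref{pr} b) and the independence of $U$ and $S$ under $q$, the average correct probability is at least
\[
\tfrac12e^{n\Omega(\rho)-\rho(\theta+c_0)}\;q\{\theta\le\iota(U^n,Y^n)\le\theta+c_0,\ Y^n\in\mathcal T\}.
\]
Since $\theta=nR-\frac12\log n+O(1)$, the last probability is $\gtrsim n^{-1/2}$. The whole expression is therefore $\gtrsim n^{-(1-\rho)/2}e^{-nG(R)}$.
\end{proof}

\section{Conclusions}

For finite GPCs with positive transition probabilities, we have determined the optimal probability of correct decoding up to constant factors at each fixed rate above the capacity. Below the critical rate, the power of $n$ is decided by whether Shannon strategies attain the exponent. The constants depend on the rate and are not computed. For channels with zero entries and $C<R<\Rc$, we have determined the exponent, but our bounds on the prefactor differ by a factor of order $\sqrt n$.

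\appendix

\section{Proof of Lemma \ref{lm:gap}}\label{ap:gap}

Let $q^*$ be the $\rho$-optimal distribution with marginals $a$ and $b$. For a distribution $P$ of $(S,X,Y)$ with $W>0$ almost surely, let $q^\epsilon$ be obtained from $q^*$ by adding a new value of $U$ with probability $\epsilon$ and conditional distribution $P$. We can write
\[
\rho J(q)-L(q)=(1-\rho)H(q_S)+\rho H(q_Y)+\sum_uq(u)\psi(q_{SXY|U=u})
\]
with a bounded function $\psi$. Suppose that $a$ or $b$ has a zero, and take $P$ with positive $P_S$ and $P_Y$. Passing to $q^\epsilon$ gains order $\epsilon\log(1/\epsilon)$ and loses $O(\epsilon)$, contrary to optimality. So $a$ and $b$ are positive.

For any $q\in\mathcal Q$, the definitions give
\begin{equation}\label{eq:avg}
\sum_uq(u)\Delta(q_{SXY|U=u})+(1-\rho)D(q_S\|a)+\rho D(q_Y\|b)=\Omega(\rho)-[\rho J(q)-L(q)]\ge0 .
\end{equation}
For $q^*$ the sum over $u$ vanishes. For $q^\epsilon$ the left side is therefore $\epsilon\Delta(P)+O(\epsilon^2)$, so $\Delta(P)\ge0$. All terms on the left of \eqref{eq:avg} are thus nonnegative, which gives the characterization of optimality. \qed

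\section{Proof of Lemma \ref{lm:zero}}\label{ap:zero}

For any $P$, put $g:=(P_Y/b)^\rho$, so that $\|g\|_r=1$. Then
\begin{equation}\label{eq:three}
\Delta(P)=\E_P\log\frac{P(Y|S,X)\,(\omega g)(S,X)}{b(Y)\omega(S,X,Y)g(Y)}
+\E_P\log\frac{Tg(S)}{(\omega g)(S,X)}
+\rho\,\E_P\log\frac{P(S)}{a(S)\,Tg(S)^r}.
\end{equation}
The first term is a conditional divergence, and the second is nonnegative by the definition of $T$. The third is nonnegative because $\E_a(Tg)^r\le1$ by Lemma \ref{lm:ten}. If $\Delta(P)=0$, all three vanish. This proves a).

Let $W$ be positive and $\Delta(P)=0$. Then $Tg>0$ and $\|Tg\|_r=1$. Take any strategy $u$ that attains $Tg(s)$ for every $s$, and set
\[
h(y):=\sum_sa(s)\,Tg(s)^{r-1}\omega_u(s,y)>0 .
\]
For $\tilde g\ge0$, H\"older's inequality and Lemma \ref{lm:ten} give $\E_b[h\tilde g]\le\|T\tilde g\|_r\le\|\tilde g\|_r$, with equality at $\tilde g=g$. The equality case of H\"older's inequality yields $h^{r'}=g^r$. So $g>0$, and $h$ does not depend on the choice of $u$.

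If two inputs attained $Tg(s)$ for some $s$, changing $u$ only at $s$ would show that they have the same row of $W$. By our convention they coincide. Thus $u$ is unique, $X=u(S)$, and
\[
P(s,y)=a(s)\,Tg(s)^{r-1}\omega_u(s,y)\,b(y)g(y)>0 .
\]
Let $\cU_0$ be the set of strategies arising in this way, which is nonempty by Lemma \ref{lm:gap}. For each $u\in\cU_0$, let $P_u$ be the $(S,Y)$-marginal of one such $P$. Identity \eqref{eq:I1} follows from a) and Bayes' rule. The brackets in \eqref{eq:I2} and \eqref{eq:I3} equal $h(y')/h(y)$ and $Tg(s')/Tg(s)$. These two identities then follow from $bh^{r'}=P_Y$ and $a(Tg)^r=P_S$.

Suppose that \eqref{eq:stab} fails for every $c$. Then there are $P^{(j)}$ with
\[
\Delta(P^{(j)})<j^{-1}\min_{u\in\cU_0}P^{(j)}\{X\ne u(S)\}.
\]
A subsequence converges to some $P$, and $\Delta(P)=0$ by continuity. Let $u\in\cU_0$ be its strategy. The functions $g_j$ associated with $P^{(j)}$ converge to $g$, and $u(s)$ is the unique maximizer for $g$. So there is $\delta>0$ such that $\log[Tg_j(s)/(\omega g_j)(s,x)]\ge\delta$ for all $x\ne u(s)$ and all large $j$ in the subsequence. Then \eqref{eq:three} gives $\Delta(P^{(j)})\ge\delta P^{(j)}\{X\ne u(S)\}$, a contradiction. \qed

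\section{Proof of Property \ref{pr}}\label{ap:pr}

Lemmas \ref{lm:gap}--\ref{lm:zero} were proved without Property \ref{pr}, so we may use them. If $q$ is $\rho$-optimal, then $J(q)$ is a subgradient of $\Omega$ at $\rho$. By the cardinality bound, $\rho_j$-optimal distributions with $\rho_j\to\rho$ can be chosen to converge along a subsequence to a $\rho$-optimal one.

\emph{Part a).} Since $L\ge0$, and $L=0$ is possible with $J=C$, we have $\Omega(0)=0$ and $\Omega(\rho)\ge\rho C$. As $\rho\downarrow0$, a limit of $\rho$-optimal distributions has $L=0$ and hence $J\le C$. So $\Omega'(0+)=C$, and $G(R)>0$ for $R>C$.

By Jensen's inequality, the maximum in Theorem \ref{th:oh} is at least $\beta\Omega(\alpha)$. Hence
\[
F(R)\le\sup_{\alpha\ge0}\frac{[\alpha R-\Omega(\alpha)]^+}{1+3\alpha}.
\]
The numerator is at most $\min\{\alpha R,G(R)\}$ for $\alpha\le1$. It is at most $\alpha G(R)$ for $\alpha\ge1$, because then $\Omega(\alpha)\ge\alpha\Omega(1)$. Therefore
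\[
F(R)\le G(R)\max\Bigl\{\frac13,\frac1{1+3G(R)/R}\Bigr\}<G(R).
\]

\emph{Part b).} For $\rho<1$, Lemmas \ref{lm:gap} and \ref{lm:zero} a) give $q(Y|U,S,X)=b(Y)\omega(S,X,Y)e^{\rho\iota_q}$ and $q_S=a$. This is the claim. For $\rho=1$, every $q\in\mathcal Q$ satisfies
\[
\E_qe^{\iota_q-\ell_q}\le\sum_{u,s,x,y}p_S(s)q(x|u,s)W(y|x,s)q(u|y)\le\sum_{s,y}p_S(s)\max_xW(y|x,s)=:\Xi .
\]
Take $q(s,y)=p_S(s)\max_xW(y|x,s)/\Xi$, $U=Y$, and $X$ a maximizing input. Then $\iota_q-\ell_q=\log\Xi$. By Jensen's inequality $\Omega(1)=\log\Xi$, and its equality case shows that $\iota_q-\ell_q=\log\Xi$ almost surely for every $1$-optimal $q$.

\emph{Part c).} If $C<R<\Rc$, the derivatives at the endpoints force $\rho\in(0,1)$, and $R$ is a subgradient of $\Omega$ at $\rho$. Limits from the left and from the right give $\rho$-optimal $q_-,q_+$ with $J(q_-)\le R\le J(q_+)$. By Lemma \ref{lm:gap} they have the same state and output marginals. So $J$ and $L$ are affine under time sharing between them, with the label included in $U$. A suitable mixture has $J=R$. If $R\ge\Rc$, then $\rho=1$ attains $G(R)$ by convexity, and the limit from the left at $1$ gives the required $q$.

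\emph{Part d).} Both claims follow if $\Omega$ is not affine with positive slope on any open subinterval of $(0,1)$. Suppose that it is. A distribution $q$ that is optimal at one point of the interval is then optimal throughout it, and $J(q)>0$. Part b), at two values of $\rho$, shows that $\iota_q$ is constant. Since $q_{SY|U}>0$ by Lemmas \ref{lm:gap} and \ref{lm:zero}, $q(u|y)$ does not depend on $y$. Hence $I_q(U;Y)=0$ and $J(q)\le0$, a contradiction.

\emph{Part e).} If $U$ is a strategy and $X=U(S)$, data processing gives
\begin{equation}\label{eq:dp}
D(q_{Y|U}\|W_{\mathrm{Sh}}|q_U)\le\E_q\log\frac{q(S,Y|U)}{p_S(S)W(Y|X,S)}=L(q)+I_q(U;S).
\end{equation}
Equality holds when $q(s|u,y)=p_S(s)W(y|u(s),s)/W_{\mathrm{Sh}}(y|u)$. Extend a minimizer of $\Gs(R)$ in this way. Then
\begin{align*}
\Gs(R)&=L(q)+I_q(U;S)+[R-I_q(U;Y)]^+\\
&\ge L(q)+\rho(R-J(q))+(1-\rho)I_q(U;S)\ge G(R).
\end{align*}
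Since $0<\rho<1$, equality forces $I_q(U;Y)=R$, $I_q(U;S)=0$ and the $\rho$-optimality of $q$. Conversely, for such a $q$, \eqref{eq:dp} gives $\Gs(R)\le L(q)=\rho R-\Omega(\rho)=G(R)$. \qed

\end{document}
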